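# A SHORT PROOF OF THE MOTZKIN–SCHOENBERG THEOREMS ON THE RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

## I. The Problem and the Theorems

**1. Relaxation and reflexion.** Reflect a point in the boundary of a half-space which does not contain it. Its distance from each interior point of the half-space decreases, while its distance from each boundary point stays the same. This way of approaching all points of a set at once goes back to Fejér **(6)**. It underlies the following method for solving linear inequalities.

Consider a finite consistent system

$$f_i(x)\geqslant 0\qquad(i=1,\dots,m)\tag{1.1}$$

in the euclidean space $E_n$, where each $f_i$ is an affine function scaled to have a gradient of length one. Let $A$ be the set of solutions, $L_r$ the flat which it spans, and $r$ its dimension. The greatest distance from $x$ to one of the half-spaces (1.1) is

$$d(x)=\max\{0,-f_1(x),\dots,-f_m(x)\}.$$

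This function is continuous and vanishes exactly on $A$.

Fix $\lambda$ with $0<\lambda\leqslant2$, and a point $p_0$. If $p_\nu\in A$, the process *terminates*. Otherwise put $d_\nu=d(p_\nu)>0$, let $h_\nu$ be any one of the $f_i$ for which $h_\nu(p_\nu)=-d_\nu$, let $u_\nu$ be its gradient, and set

$$p_{\nu+1}=p_\nu+\lambda d_\nu u_\nu .\tag{1.2}$$

We say that step $\nu$ *uses* the hyperplane $h_\nu=0$. For $\lambda=2$ the step is the reflexion in that hyperplane.

**2. The main theorems.** Agmon **(1)** proved convergence for $\lambda<2$, and Motzkin and Schoenberg **(7)** settled the case $\lambda=2$. Our purpose is to prove the two main theorems of **(7)**, in full, by one short argument.

THEOREM 1. *Let $r=n$, and let $\{p_\nu\}$ be produced from the finite consistent system* (1.1) *as in* § 1.

CASE 1. *For $0<\lambda<2$, the sequence terminates or converges to a boundary point of $A$.*

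CASE 2. *For $\lambda=2$, it terminates.*

When $r<n$, take a point $b\in L_r$ and the $(n-r)$-flat normal to $L_r$ at $b$. The points of this flat at a fixed positive distance from $b$ form a *spherical surface $S_{n-r-1}$ with axis $L_r$*.

THEOREM 2. *Let $r<n$, the other assumptions being the same.*

CASE 1. *For $0<\lambda<2$, the sequence terminates or converges to a point of $A$.*

CASE 2. *For $\lambda=2$, it terminates, or else all its points from some index onward lie on one spherical surface $S_{n-r-1}$ with axis $L_r$.*

**3. Remarks.** (a) The proof in **(7**, §§ 4–8**)** starts with a lemma on arbitrary Fejér-monotone sequences, that is, sequences whose distance from each point of $A$ never increases. The lemma says that such a sequence converges if $r=n$, and that otherwise it converges or has its limit points on a spherical surface. The four cases are then treated in turn.

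The first half of that lemma reappears in **(5**, Lemma 4**)**, and in the proof of a termination theorem for reflexions in arbitrary order **(2**, Theorem 2.1**)**. The shortest route to Theorem 1, Case 2, that I know from earlier work replaces it by Raik's theorem **(8**; **3**, Proposition 5.10**)**: a Fejér-monotone sequence converges if the set has an interior point. One then finishes as in **(7**, § 6**)**. This route does not apply when $r<n$.

(b) The present proof needs neither the lemma nor Raik's theorem. It uses no interior point, and it does not distinguish $r=n$ from $r<n$. We ask instead whether the numbers $d_\nu$ are bounded away from zero. This leads directly to the following statement, which in **(7)** is a corollary of Theorem 2.

PROPOSITION. *If $\lambda=2$ and the process of* § 1 *does not terminate, then every hyperplane used from some step onward contains $A$.*

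Case 2 of both theorems can be read off from it. For Theorem 1, Case 2, taken alone, the saving over the route in (a) is one auxiliary theorem. For Theorem 2, the study of the set of limit points disappears altogether.

(c) The ingredients are old. The identity and the two observations in § 4 are standard **(3**, Chapter 5**)**, and so is their application to $\lambda<2$. Motzkin and Schoenberg already exploit the fact that a finite supply of hyperplanes cannot approach a point without eventually passing through it **(7**, §§ 6, 8**)**. The simplification lies in an arrangement which makes these facts sufficient.

Part II proves Theorems 1 and 2. Part III treats the remaining theorem of **(7)**, on reflexion in a convex set, where a different and much shorter argument replaces the original construction with cones. No result from the literature is assumed in either part.

## II. A Proof of Theorems 1 and 2

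**4. The basic identity, and Case 1.** Suppose throughout that the sequence is infinite. For any point $a$ we have $u_\nu\cdot(p_\nu-a)=-d_\nu-h_\nu(a)$, so (1.2) gives

$$|p_\nu-a|^2-|p_{\nu+1}-a|^2=\lambda d_\nu\,\bigl[(2-\lambda)d_\nu+2h_\nu(a)\bigr].\tag{2.1}$$

(i) *For $a\in A$, the distance $|p_\nu-a|$ never increases, and the right side of* (2.1) *tends to zero.* Indeed $h_\nu(a)\geqslant0$, so the right sides are non-negative, and their sum is at most $|p_0-a|^2$.

(ii) *If $\inf d_\nu=0$, then $p_\nu$ converges to a point $l\in A$.* The sequence is bounded by (i), so some subsequence with $d_\nu\to0$ converges to a point $l$. Then $d(l)=0$, so $l\in A$. By (i), the whole sequence $|p_\nu-l|$ decreases to zero.

If $\lambda<2$, then (i) gives $d_\nu\to0$, and (ii) applies. The limit lies on the boundary of $A$, since no $p_\nu$ is in $A$. This proves Case 1 of both theorems.

**5. Proof of the Proposition, and Case 2.** Let $\lambda=2$, so that the right side of (2.1) is $4d_\nu h_\nu(a)$. Choose $\nu_0$ so that each $f_i$ selected at a step $\nu\geqslant\nu_0$ is selected infinitely often. For fixed $a$, each value $h_\nu(a)$ with $\nu\geqslant\nu_0$ then recurs infinitely often. With (2.1), this shows:

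(iii) *If $h_\nu(a)\to0$, then $h_\nu(a)=0$ and $|p_\nu-a|=|p_{\nu_0}-a|$ for all $\nu\geqslant\nu_0$.*

Suppose that $\inf d_\nu=0$. Then $p_\nu\to l\in A$ by (ii), and

$$0\leqslant h_\nu(l)\leqslant h_\nu(l)-h_\nu(p_\nu)\leqslant|l-p_\nu|\to0 .$$

By (iii), $|p_{\nu_0}-l|=\lim|p_\nu-l|=0$, which is false because $p_{\nu_0}\notin A$.

Hence $\inf d_\nu>0$. Now (i) gives $h_\nu(a)\to0$ for every $a\in A$, and (iii) shows that every hyperplane used from step $\nu_0$ onward contains $A$. This is the Proposition.

If $r=n$, no hyperplane contains $A$, so the sequence cannot be infinite. This is Theorem 1, Case 2.

If $r<n$, these hyperplanes contain $L_r$. Let $b$ be the orthogonal projection of $p_{\nu_0}$ on $L_r$. The reflexions preserve both the distance from $b$ and the flat normal to $L_r$ at $b$, and $p_{\nu_0}\ne b$ because $h_{\nu_0}(p_{\nu_0})<0=h_{\nu_0}(b)$. Thus all $p_\nu$ with $\nu\geqslant\nu_0$ lie on one $S_{n-r-1}$ with axis $L_r$. This is Theorem 2, Case 2. ∎

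## III. Reflexion in a Convex Set

**6. The process and the result.** Now let $A$ be any non-empty closed convex set in $E_n$, spanning the flat $L_r$. Write $q(p)$ for the point of $A$ nearest to $p$, and put

$$F(p)=2q(p)-p .$$

The map $F$ fixes the points of $A$. Starting from $p_0\notin A$, form $p_{\nu+1}=F(p_\nu)$, and stop on reaching $A$. The following is Theorem 3 of **(7)**. There $A$ is also assumed to be bounded, which we shall not need.

THEOREM 3. *Let $A$ be a non-empty closed convex set of dimension $r$ in $E_n$.*

CASE 1. *If $r=n$, the process terminates.*

CASE 2. *Let $r<n$. The process terminates if $p_0\in L_r$. If $p_0\notin L_r$, it is infinite and eventually alternates between two points symmetric with respect to $L_r$.*

We shall use the fact that a convergent Fejér-monotone sequence approaches its limit along outer normals of $A$. This is due to Bauschke, Krishan Lal and Wang **(4**, Theorem 3.1**)**, who extend work of Rockafellar; the short proof is repeated below. What we add is that the midpoints of the steps, since they lie in $A$, force two such normals to be opposite. The reduction of Case 2 to Case 1 is that of **(7)**.

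**7. Proof of Theorem 3.** CASE 1. Suppose the sequence is infinite, and put

$$d(x)=\operatorname{dist}(x,A),\qquad d_\nu=d(p_\nu),\qquad q_\nu=q(p_\nu),$$

$$u_\nu=(q_\nu-p_\nu)/d_\nu,\qquad h_\nu(x)=u_\nu\cdot(x-q_\nu).$$

Then (1.2) holds with $\lambda=2$, and $h_\nu(p_\nu)=-d_\nu$. Also $h_\nu\geqslant0$ on $A$, because $q_\nu$ is the nearest point of a convex set. Since $d$ is continuous and vanishes exactly on $A$, the proofs of (2.1), (i) and (ii) apply unchanged.

The set $A$ contains a ball, say with center $c$ and radius $\rho>0$, and so $h_\nu(c)\geqslant\rho$. By (i), $d_\nu\to0$. By (ii), $p_\nu$ converges to a point of $A$, which we take as origin. Then (i) gives $0<|p_{\nu+1}|\leqslant|p_\nu|$, and also $|p_\nu-a|\geqslant|a|$ for $a\in A$. The latter inequality says that

$$2\,p_\nu\cdot a\leqslant|p_\nu|^2\qquad(a\in A).\tag{3.1}$$

Choose a subsequence along which

$$p_\nu/|p_\nu|\to x,\qquad p_{\nu+1}/|p_\nu|\to y .$$

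Divide (3.1), written for $\nu$ and for $\nu+1$, by $|p_\nu|$. In the limit we obtain

$$x\cdot a\leqslant0,\qquad y\cdot a\leqslant0\qquad(a\in A).\tag{3.2}$$

Taking $a=q_\nu=\tfrac12(p_\nu+p_{\nu+1})$ and adding, we find that

$$(x+y)\cdot(p_\nu+p_{\nu+1})\leqslant0$$

for every $\nu$. Dividing by $|p_\nu|$ and passing to the limit along the same subsequence gives $|x+y|^2\leqslant0$. Thus $y=-x$, and (3.2) shows that $x\cdot a=0$ on $A$. As $|x|=1$, this contradicts $r=n$.

CASE 2. Write $p_0=p_0'+v$, with $p_0'\in L_r$ and $v$ normal to $L_r$. For $p'\in L_r$, the points $p'$ and $p'\pm v$ have the same nearest point in $A$. Therefore

$$p_\nu=p_\nu'+(-1)^\nu v,\qquad p'_{\nu+1}=F(p'_\nu)\in L_r .$$

By Case 1, applied within $L_r$, some $p_N'$ lies in $A$ (this is trivial if $r=0$). From then on $p'_\nu=p'_N$. If $v=0$, the process terminates. If $v\ne0$, no $p_\nu$ lies in $L_r$, and for $\nu\geqslant N$ the sequence alternates between $p_N'+v$ and $p_N'-v$. ∎
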